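# Powell's first procedure from almost every starting point

Claude

*Autonomous unpublished manuscript*

Zangwill showed that Powell's first procedure for minimizing without derivatives can fail on a positive definite quadratic from a specially chosen point. The same is true of the modification that begins with a sweep of the coordinates. This paper asks whether the point has to be special. All line searches are exact. For the modified procedure the answer is no: a quadratic in five variables defeats it from every point outside two hyperplanes, and no positive definite quadratic in fewer variables defeats it on a set of positive measure. For the original procedure the answer is yes: every positive definite quadratic is minimized from almost every point, in a number of iterations determined by the zeros of its Hessian. Finally, on a particular sequence of well-conditioned quadratics in $n$ variables, a Gaussian starting point brings the original procedure's directions within $n^{1-n/10}$ of linear dependence, with probability tending to one.

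## 1. Introduction

Powell (1964) proposed a way of building conjugate directions from line searches alone. Zangwill (1967) observed that the directions may become linearly dependent, and exhibited a quadratic in three variables on which the method never reaches the minimum. He also noted that Powell's numerical example appears to use a preliminary sweep of coordinate searches, and he found a starting point that defeats this modification too.

Both of his starting points are chosen to make one step vanish. Brent (1973, Chapter 7) regards such an exact zero as unlikely, and near dependence as the practical danger. But the steps are rational functions of the starting point, and for some quadratic one of them might vanish identically. Can a quadratic defeat either procedure from a set of points of positive measure? Questions of this type were studied for Lanczos methods by Joubert (1992), but I know of no earlier answer for Powell's method.

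Section 2 describes the procedure on a quadratic. Section 3 shows that the modified procedure can fail almost everywhere precisely when $n\ge5$. Section 4 shows that the original procedure never does. Its proof uses complex starting points at which the iteration stands still; complex stagnation was studied for GMRES by Zavorin, O'Leary and Elman (2003). Section 5 shows that near dependence can nevertheless be typical. Powell's second procedure is not considered.

## 2. The procedure on a quadratic

Let $c_1,\dots,c_n$ be the coordinate directions. All searches are exact, and a search along the zero vector leaves the point unchanged.

**The first procedure.** Begin with a point $p_0$ and the directions $\xi_r=c_r$. One iteration is as follows.

*Step (i):* For $r=1,\dots,n$, search from $p_{r-1}$ along $\xi_r$ to obtain $p_r$.

*Step (ii):* Discard $\xi_1$, move the other directions up one place, and append $p_n-p_0$.

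*Step (iii):* Search along $p_n-p_0$, and take the result as the next $p_0$.

A *sweep* consists of searches along $c_1,\dots,c_n$ in turn. The *modified procedure* makes one sweep and then starts the first procedure.

After a translation we may take $f(x)=\frac12x^TAx$ with $A$ positive definite. Rescaling the variables does not affect the procedure, so except in the counter-example we assume a unit diagonal. Write
$$A=I+L+L^T,\qquad M=I+L,\qquad T=M^{-1}A,\qquad \langle x,y\rangle=x^TAy,$$
with $L$ strictly lower triangular. Projections are taken with respect to $\langle\cdot,\cdot\rangle$. The matrix $P_k$ sets the first $k-1$ coordinates of a vector to zero.

Let $x^k$ be the point at the start of iteration $k$, and let $g^k=Ax^k$. For $k\le n$ this iteration begins with searches along $c_k,\dots,c_n$. They lead to $x^k-w^k$, where
$$w^k=M^{-1}P_kg^k. \tag{1}$$
The first $k-1$ coordinates of $w^k$ vanish. Its $k$th coordinate, $\pi_k=g^k_k$, is called the $k$th *pivot*. Let $V_k$ be the span of $w^1,\dots,w^k$, let $\Pi_k$ be the projection on $V_k$, and put $\Pi_0=0$.

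The first theorem is Powell's argument, with the dimension left open.

**Theorem 1:** For $k\le n$, the direction created in iteration $k$ is $-d^k$, where $d^k=(I-\Pi_{k-1})w^k$. Moreover $x^{k+1}=(I-\Pi_k)x^1$, the minimum of $f$ on $x^1+V_k$.

PROOF: By induction $d^1,\dots,d^{k-1}$ are mutually conjugate and span $V_{k-1}$. The searches along them therefore take $x^k-w^k$ to $(I-\Pi_{k-1})(x^k-w^k)=x^k-d^k$. The vector $d^k$ is conjugate to $V_{k-1}$, and together they span $V_k$. Step (iii) completes the projection. Q.E.D.

Two consequences will be used. If $w^k\ne0$, then
$$\langle x^k,w^k\rangle=(w^k)^TMw^k=\tfrac12(w^k)^T(I+A)w^k>0,$$
so $w^k\notin V_{k-1}$. If $w^k=0$ and $k<n$, then $x^{k+1}=x^k$ and $w^{k+1}=0$.

Let $m$ be the least index for which the submatrix of $A$ in rows and columns $m,\dots,n$ is diagonal. Thus $1\le m\le n$.

**Theorem 2:** If $\pi_1,\dots,\pi_m$ are non-zero, then $x^m\ne0$ and $x^{m+1}=0$.

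PROOF: The first assertion follows from $\pi_m\ne0$. Since $P_mL^T=0$, equation (1) gives $P_mAw^k=P_mAx^k$ for $k\le m$. Let $U$ be the space of all $y$ for which $P_mAy$ is a multiple of $P_mg^1$. It has dimension at most $m$, and by induction it contains $x^k$ and $w^k$ for $k\le m$. The non-zero pivots make $w^1,\dots,w^m$ independent. Hence $V_m=U$, which contains $x^1$. Q.E.D.

## 3. Non-convergence of the modified procedure

Consider the positive definite quadratic
$$f=3x_1^2+2x_1x_3+3x_3^2+3(x_1+x_3+x_4)^2+x_2^2+(x_2+x_5)^2. \tag{2}$$

**Theorem 3:** On (2), the modified procedure fails from every starting point with $x_5(8x_3-3x_4)\ne0$. After its first iteration it remains in a hyperplane that does not contain the minimum.

PROOF: The five coordinate searches replace $x_1,\dots,x_5$ respectively by
$$-\tfrac16(4x_3+3x_4),\quad-\tfrac12x_5,\quad-\tfrac16(4x_1+3x_4),\quad-x_1-x_3,\quad-x_2.$$
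The preliminary sweep therefore ends at a point $p_0$ of the form shown below. In terms of the starting point,
$$u=-(4x_3+3x_4)/36,\qquad v=-x_5/4,\qquad t=(8x_3-3x_4)/324.$$

| STAGE | VECTOR |
|---|---|
| $p_0$ | $(6u,\ 2v,\ 18t,\ -6u-18t,\ -2v)$ |
| $p_5$ | $(3u-3t,\ v,\ u+11t,\ -4u-8t,\ -v)$ |
| $d=p_5-p_0$ | $(-3u-3t,\ -v,\ u-7t,\ 2u+10t,\ v)$ |
| $y=p_0+2d$ | $(-6t,\ 0,\ 2u+4t,\ -2u+2t,\ 0)$ |
| $\nabla f(y)$ | $(4u-28t,\ 0,\ 12u+12t,\ 0,\ 0)$ |

Since $\nabla f(y)\cdot d=0$, the first iteration ends at $y$, whatever the values of $u,v,t$.

The second iteration begins with a search along $c_2$. This does not move the point, and $c_2$ is then discarded. Every later direction is consequently a combination of $c_3,c_4,c_5,d$. The linear form
$$\phi(x)=vx_1-3(u+t)x_2$$
vanishes on these four vectors, so it keeps the value $\phi(y)=-6tv\ne0$. Q.E.D.

Adding $x_6^2+\dots+x_n^2$ gives an example for every $n\ge5$. Further preliminary sweeps do not help. Each acts invertibly on $(u,v,t)$, so the procedure still fails outside two hyperplanes. The coefficients of (2) are tuned, however, and no claim is made about perturbed functions.

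A familiar precaution against dependence is to reset the directions to $c_1,\dots,c_n$ periodically. It does not restore termination here.

**Corollary 3.1:** Apply the modified procedure to (2) with $vt(u+t)\ne0$, and reset the directions after every $N$ iterations, where $N\ge2$. Then every cycle after the first multiplies $f$ by the same positive factor. Convergence is thus only linear.

PROOF: The coordinate searches of the second iteration move $y$ by $-(u+t)(c_3-c_4)$. By Theorem 1 that iteration ends at the minimum $z$ of $f$ on $y+\operatorname{span}(d,c_3-c_4)$. The last two partial derivatives vanish throughout this plane. Hence $z$ minimizes $f$ on the whole hyperplane $\phi=-6tv$, and the point stays at $z$ until the reset.

At $z$ we have $z_3=-z_1/3$ and $f=\frac83z_1^2+z_2^2$. The gradient is a non-zero multiple of $(v,-3(u+t),0,0,0)$, so $z_1z_2\ne0$.

The point $z$ again has the form of $p_0$, now with $(u,v,t)=(z_1/6,\,z_2/2,\,-z_1/54)$. The next cycle therefore minimizes $\frac83x_1^2+x_2^2$ on the line through $(z_1,z_2)$ with direction $(8z_1,9z_2)$. Put $a=\sqrt{8/3}\,z_1$ and $b=z_2$. The cycle replaces $(a,b)$ by a multiple of $(9b,-8a)$, and multiplies $f$ by
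$$\frac{a^2b^2}{(a^2+b^2)(64a^2+81b^2)}.$$
This factor is unchanged by the replacement. Q.E.D.

Five variables are necessary.

**Theorem 4:** For every positive definite quadratic with $n\le4$, the modified procedure reaches the minimum within $n$ iterations from almost every starting point.

PROOF: Uncoupled variables placed last become zero in the sweep and stay zero. We may therefore take $n=4$ and prove that $x^4=0$.

The sweep is the linear map $I-T$; let $R$ be its range. Then $TR=R$. Also $A(I-T)=-L^TT$, so $AR$ is the range of $L^T$. It suffices to treat almost every $x^1\in R$.

Call an index $i$ *idle* if row $i$ of $L^T$ vanishes, that is, if $(Ax)_i=0$ on $R$. The index 4 is always idle. Let $H$ be the space on which $(Ax)_i=0$ for every idle $i$. For such $i$ we have $(Aw^k)_i=(P_kg^k)_i$, so by induction all $x^k$ and $w^k$ lie in $H$. Suppose that $x^4\ne0$.

*Case (a): 1 or 2 is idle.* Then $\dim H\le2$. We must have $w^2=0$, for otherwise $V_2=H$. So $g^2$ is a non-zero multiple of $c_1$, and 1 is not idle. Now $g^2\cdot w^1=0$ forces $\pi_1=0$, which confines $x^1$ to a proper subspace of $R$.

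*Case (b): neither is idle.* As $\dim H\le3$, we have $w^3=0$. Thus $g^3$ is a non-zero combination of $c_1$ and $c_2$ orthogonal to $w^1$ and $w^2$, which forces $\pi_1\pi_2=0$. The linear form $\pi_1$ is non-zero on $R$. It remains to show that the rational function $\pi_2$ vanishes identically on $R$ only if $x^2$ does.

If $\dim R=1$ then $x^2=0$, so let $\dim R\ge2$. Writing $x=x^1$, we have
$$x^2=x-\mu Tx,\qquad \mu=\langle x,Tx\rangle/\langle Tx,Tx\rangle.$$
If $\pi_2\equiv0$, then on $R$
$$(Ax)_2\,\langle Tx,Tx\rangle=(ATx)_2\,\langle x,Tx\rangle .$$
The linear factors are non-zero, and the positive definite quadratic factors are irreducible over the reals. So $\mu$ is constant.

Put $B=T^{-1}-\mu I$ on $R$. Then $x^2=Bw^1$, and $\langle Bw,w\rangle=0$ for all $w\in R$. Hence $B$ is skew and has rank 0 or 2. Rank 0 means that $x^2\equiv0$. If the rank is 2 and $\dim R=2$, then $B$ is onto, so 2 is idle, a contradiction.

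Finally let $\dim R=3$. Then $L$ has rank 3, so $A_{12}\ne0$. Also $R=\{w:(Mw)_4=0\}$, on which $w_1,w_2,w_3$ are free coordinates. The form $\langle Bw,w'\rangle=w'^TMw-\mu\langle w,w'\rangle$ is skew, so its matrix in these coordinates is the skew part of the leading $3\times3$ block of $M$. Since $(ABw)_4=0$, this gives
$$\pi_2=(ABw)_2=\tfrac12(A_{12}w_1-A_{23}w_3),\qquad w=w^1,$$
which is not identically zero. Q.E.D.

## 4. Convergence of the original procedure

The counter-example works because $\langle x,Tx\rangle$ and $\langle Tx,Tx\rangle$ are proportional on the range of the sweep. We now show that, without the sweep, the coincidences of this kind that matter cannot occur.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$. For $x\in\mathbb C^n$ write $g=Ax$ and $q(x)=\langle x,Tx\rangle$, and define
$$E_k=\operatorname{span}(M^{-1}c_1,\dots,M^{-1}c_{k-1}),\qquad S_k=\{x:\langle x,E_k\rangle=0\},\qquad Z_k=\{x\in S_k:q(x)=0\}.$$
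The space $E_k$ has a real basis, so the form is non-degenerate on it. Let $D_k(x)=\langle u,u\rangle$, where $u$ is $Tx$ less its projection on $E_k$. Since $Tx=M^{-1}g$, the value $D_k(x)$ depends only on $\gamma=(g_k,\dots,g_n)$.

**Theorem 5:** The vector $\gamma$ is a system of coordinates on $S_k$. If $k<m$, then $D_k$ is not a multiple of $q$ on $S_k$.

PROOF: Put $h=M^{-T}g$. Then $S_k$ is given by $h_1=\dots=h_{k-1}=0$. Let $M_k$ be the block of $M$ in rows and columns $k,\dots,n$. We have $\gamma=M_k^T(h_k,\dots,h_n)$, which proves the first assertion. On $S_k$,
$$q=h^Tg=\gamma^TM_k^{-1}\gamma .$$
The symmetric matrix of this form has unit diagonal.

For real $\gamma$, the value $D_k$ is the minimum of $g^TM^{-T}AM^{-1}g$ over $g_1,\dots,g_{k-1}$. By the Schur complement formula, its matrix is the inverse of the trailing block of
$$MA^{-1}M^T=(A-L^T)A^{-1}(A-L)=I+L^TA^{-1}L.$$
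So its matrix is $(I+N)^{-1}$, where $N$ is the trailing block of $L^TA^{-1}L$. The matrix $N$ is positive semi-definite, and its last row and column vanish because $Lc_n=0$. The last diagonal entry of $(I+N)^{-1}$ is therefore 1.

If the two forms are proportional, they must thus be equal. Then $(I+N)^{-1}$ has the same trace as $I$, which forces $N=0$. Hence columns $k,\dots,n$ of $L$ vanish, and $k\ge m$. Q.E.D.

For $k<n$ we shall use the following fact.

(∗) A non-zero real linear form on $S_k$, or a real quadratic form on $S_k$ that is not a multiple of $q$, is non-zero on an open dense subset of $Z_k$.

Indeed, $q$ is positive definite on the real points of $S_k$. If $\dim S_k\ge3$, then $Z_k$ is an irreducible quadric cone, and (∗) follows. If $\dim S_k=2$, then $Z_k$ is a pair of complex conjugate lines. A real form vanishing on one vanishes on both, and so is divisible by $q$.

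The formulas of Theorem 1 can now be applied to complex points. Starting from $\Pi_0=0$, put
$$d^k=(I-\Pi_{k-1})M^{-1}P_kA(I-\Pi_{k-1})x,\qquad \Pi_k=\Pi_{k-1}+\frac{d^k(d^k)^TA}{\langle d^k,d^k\rangle}. \tag{3}$$
Call $x$ *$k$-regular* if the first $k$ denominators are non-zero. Let $\Gamma_k$ be the closure, in the ordinary topology, of the set of pairs $(x,\Pi_k)$ with $x$ $k$-regular. By continuity, (3) carries a pair in $\Gamma_{k-1}$ to a pair in $\Gamma_k$ whenever its denominator is non-zero.

When $D_k(x)\ne0$, the space $E_k+\mathbb C\,Tx$ is non-degenerate and has dimension $k$. Let $Q_k(x)$ be the projection on it. This is continuous in $x$, and $Q_k(x)x=0$ if $x\in Z_k$.

**Theorem 6:** If $1\le k<m$, $x\in Z_k$ and $D_k(x)\ne0$, then $(x,Q_k(x))\in\Gamma_k$.

PROOF: For $k=1$ this is (3). Let $k\ge2$, and assume the result for $k-1$.

On $S_{k-1}$ the form $D_k$ is non-zero and does not involve $g_{k-1}$, so it is not a multiple of $q$. By Theorem 5 and (∗), the points with $g_{k-1}D_{k-1}D_k\ne0$ are dense in $Z_{k-1}$.

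Take such a point and apply (3) to the pair $(x,Q_{k-1}(x))$. Since $Q_{k-1}(x)x=0$, the vector adjoined to $E_{k-1}+\mathbb C\,Tx$ is
$$M^{-1}P_kg=Tx-\sum_{j<k}g_jM^{-1}c_j .$$
As $g_{k-1}\ne0$, the enlarged space is $E_k+\mathbb C\,Tx$. This is non-degenerate, so the denominator in (3) is non-zero and $(x,Q_k(x))\in\Gamma_k$.

Because $\Gamma_k$ is closed, the same holds at every point of $Z_{k-1}$ with $D_k\ne0$. Finally, $Z_k\subset Z_{k-1}$. Q.E.D.

**Theorem 7 (Termination almost everywhere):** For every positive definite $A$ there is a non-zero real polynomial such that, from every starting point outside its zero set, the first procedure reaches the minimum in exactly $m$ iterations.

PROOF: The pivot $\pi_1$ is a non-zero linear form. Let $1\le k<m$. By Theorem 5 and (∗), there is an $x\in Z_k$ with $D_k(x)\ne0$ and $g_{k+1}\ne0$. The continuous function
$$(x,\Pi)\mapsto\big(A(I-\Pi)x\big)_{k+1}$$
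takes the value $g_{k+1}$ at $(x,Q_k(x))$, which lies in $\Gamma_k$. So some $k$-regular complex point has $\pi_{k+1}\ne0$.

Clearing denominators in (3) shows that the $k$-regular points with $\pi_{k+1}\ne0$ form the complement of the zero set of a polynomial with real coefficients. We have just shown that this polynomial is not identically zero. Multiply these polynomials together with $\pi_1$, and apply Theorem 2. Q.E.D.

Thus Powell's original assertion holds for every positive definite quadratic, apart from a null set of starting points. Zangwill's example shows that this set can be non-empty. For the function (2), the sweep carries almost every point into it.

## 5. Near dependence

Theorem 7 assumes exact arithmetic. The last theorem shows how little margin it may leave. Let $n=2K$, $b=(1,0,1,0,\dots,1,0)$ and $\epsilon=n^{-2}$, and consider
$$f(x)=\tfrac12\|x\|^2+\epsilon\,x_n\,(b\cdot x). \tag{4}$$
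The condition number tends to 1 as $n\to\infty$. Here $m=n$, so the procedure almost surely terminates at iteration $n$.

**Theorem 8:** Apply the first procedure to (4), from a point with independent standard normal coordinates. With probability tending to 1 as $n\to\infty$, the following hold for all $2\le k\le K$:

(a) $\|x^k\|\ge n^{-3}$;

(b) $\|x^k-x^K\|\le n^{-k/5}$;

(c) the matrix of normalized directions at the start of iteration $k$ has least singular value at most $n^{1-k/5}$.

PROOF: Write $x=x^1$, $g=g^1$ and $\ell=\log n$. Put $X_k=\|P_kg\|^2$, $Y_k=\|P_kb\|^2$ and $C_k=b\cdot P_kg$. We take $n$ large, and all implied constants are absolute.

By Theorem 7 and its proof, the pivots are almost surely non-zero. The law of large numbers and the usual bounds for the normal density and tail show that, with probability tending to 1, for all $j\le n$ and $k\le K$,
$$\ell^{-1}\le|x_n|\le\ell,\qquad (\ell j^2)^{-1}\le|g_j|\le\ell,\qquad n/3\le X_k\le2n,\qquad|C_k|\le\ell\sqrt n .$$
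Assume these bounds. Also $n/5\le Y_k\le n/2$, so the Gram matrix of $P_kg$ and $P_kb$ has least eigenvalue at least $n/6$.

*Step (i): the trailing part of the gradient.* We have $M^{-T}y=y-\epsilon y_nb$ and $Aw^j=P_jg^j+\epsilon w^j_nb$. Put $h^k=M^{-T}g^k$. By induction, for $k\ge2$ both $P_{k-1}g^k$ and $P_{k-1}h^k$ lie in the span of $P_{k-1}g$ and $P_{k-1}b$. Theorem 1 gives
$$h^k\cdot P_jg^j=\langle x^k,w^j\rangle=0\qquad(j<k). \tag{5}$$

We claim that for $k\le K$ the vector $P_kg^k$ is a non-zero multiple of $P_ku^k$, where
$$u^k=g+\sigma_kb\ \ (k\text{ odd}),\qquad u^k=b+\sigma_kg\ \ (k\text{ even}),\qquad \sigma_k=O(\ell/\sqrt n).$$
Here $\sigma_1=0$. By (5), $u^{k+1}$ is determined by $(M^{-T}u^{k+1})\cdot P_ku^k=0$. Put $s=\epsilon g_n$ and $H_k=X_k+\sigma_kC_k$. For even $k$ this equation gives
$$\sigma_{k+1}=s-\frac{C_k+\sigma_kX_k}{Y_k+\sigma_kC_k}. \tag{6}$$
For odd $k$ it gives $\sigma_{k+1}/(1-s\sigma_{k+1})=-(b\cdot P_ku^k)/H_k$. The right side is $-C_1/X_1$ when $k=1$. For odd $k\ge3$, the preceding equation and $b_{k-1}=0$ turn it into
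$$\sigma_{k-1}\Big(1+\frac{g_{k-1}^2-sC_k}{H_k}\Big)-\frac{sY_k}{H_k}.$$

As long as the earlier $|\sigma_j|$ are at most $n^{-1/3}$, we have $H_k\ge n/4$, and the denominator in (6) is at least $n/6$. Hence for odd $k\ge3$,
$$|\sigma_{k+1}|\le|\sigma_{k-1}|\,(1+4g_{k-1}^2/n)+O(\ell n^{-2}).$$
The product of the factors in parentheses is at most $e^8$. So the even terms are $O(\ell/\sqrt n)$, and by (6) so are the odd terms. This is less than $n^{-1/3}$, so the induction continues and the claim follows.

*Step (ii): the leading part.* Fix $k$ with $2\le k\le K$, and put $\alpha_j=h^k\cdot P_jg$ and $\beta_j=h^k\cdot P_jb$. Since $x-w^1=-\epsilon x_nM^{-1}b$,
$$\langle x^k,x^k\rangle=\langle x^k,x-w^1\rangle=-\epsilon x_n\beta_1. \tag{7}$$
In particular $\beta_1\ne0$.

For $j<k$, equation (5) says that $\alpha_j=-\sigma_j\beta_j$ for odd $j$, and $\beta_j=-\sigma_j\alpha_j$ for even $j$. Also $\alpha_j-\alpha_{j+1}=h^k_jg_j$ and $\beta_j-\beta_{j+1}=h^k_jb_j$. Thus for odd $j<k-1$,
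$$\alpha_{j+1}=-\frac{g_j+\sigma_j}{1+\sigma_{j+1}g_j}\,\beta_j,\qquad\beta_{j+2}=\beta_{j+1}=-\sigma_{j+1}\alpha_{j+1}.$$
Let $\tau=n^{-2/9}$. Then $|\beta_{j+2}|\le\tau^2|\beta_j|$ for these $j$. So for all $j<k$, the ratios $\alpha_j/\beta_1$ and $\beta_j/\beta_1$ are independent of $k$ and are $O(\ell\tau^{j-2})$.

Put $z^k=h^k/\beta_1$. For $j\le k-2$, the coordinate $z^k_j=(\alpha_j-\alpha_{j+1})/(g_j\beta_1)$ is independent of $k$ and is $O(\ell^2j^2\tau^{j-2})$. The bound on the Gram matrix gives
$$\|P_{k-1}z^k\|=O(\ell\tau^{k-3}/\sqrt n)\le\tau^{k-1}.$$
Since $b\cdot z^k=1$, we obtain
$$n^{-1/2}\le\|z^k\|\le n^{1/4},\qquad\|z^k-z^K\|=O(\ell^2k^2\tau^{k-3}). \tag{8}$$

*Step (iii): conclusion.* Put $y^k=A^{-1}M^Tz^k=x^k/\beta_1$. By (7),
$$x^k=-\epsilon x_n\,y^k/\langle y^k,y^k\rangle .$$
Both $A$ and $M$ are within $o(1)$ of $I$, so (8) gives (a).

In any inner product norm, the distance between $y/|y|^2$ and $y'/|y'|^2$ is $|y-y'|/(|y||y'|)$. Hence (8) also gives $\|x^k-x^K\|=O(\ell^3n^{-1/3}k^2\tau^k)$, which implies (b).

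Finally, $g^k$ is orthogonal to $d^1,\dots,d^{k-1}$. The least singular value is therefore at most
$$\|P_kg^k\|/\|g^k\|=O(\|P_kz^k\|/\|z^k\|)=O(\sqrt n\,\tau^{k-1}),$$
which implies (c). Q.E.D.

For example, suppose the procedure is stopped as soon as an iteration moves the point by less than $2^{-n}$. On (4), with probability tending to 1, it then stops at a distance of at least $n^{-3}$ from the minimum, even though every search was exact.
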